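\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\textbf{A phase transition in the complexity of full-Newton step algorithms based on a parametric algebraic transformation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the full-Newton step algorithm of Kraria, Merikhi and Benterki \cite{KMB}, based on $\psi(t)=t^{r/2}$, can be accelerated by choosing the barrier parameter adaptively. We keep the dual residual in the Newton system, start on the central path, and consider convex objectives whose Hessian is stable on Dikin ellipsoids of a fixed radius. We allow every deterministic rule that knows the objective through its derivatives at the iterates, and we impose no neighbourhood of the central path.

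For large $n$ and $L=\log(n\mu^{(0)}/\epsilon)\ge8$, the best rule needs $\Theta(\sqrt{nr/\log(2r)}\,L)$ iterations in the worst case if $r\le c\sqrt{n\log n}$, and $\Theta(rL)$ iterations if $r\ge C\sqrt{n\log n}$, where $c$ and $C$ are constants. The coefficient of $L$ thus climbs to almost $n^{3/4}$ and then falls abruptly to $\sqrt{n\log n}$. The first lower bound requires nonquadratic objectives: for linear and convex quadratic programs, we give a rule that needs only $O((r^{1/3}\sqrt n+r)L)$ iterations.
\end{abstract}

\section{Introduction}

Since the work of Karmarkar \cite{Kar}, the choice of a search direction has been a central subject in the theory of interior point methods. In 2003, Darvay \cite{Dar} obtained a new direction for linear programming (LP) by applying $\psi(t)=\sqrt t$ to the centering equation before linearizing it. Achache \cite{Ach} carried this technique over to convex quadratic programming in 2006, and Zhang et al.\ \cite{ZBW} to linearly constrained convex optimization (LCCO) in 2008. In 2018, Kheirfam and Nasrollahi \cite{KN} studied the family $\psi(t)=t^{r/2}$, $r\in\mathbb N^*$, for (LP).

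Recently, Kraria, Merikhi and Benterki \cite{KMB} applied this family to (LCCO). They reduce the barrier parameter $\mu$ by a constant factor, state the bound $O(e^{2r}\sqrt n\,L)$, and conclude that $r=1$ is best. An upper bound does not tell whether the growth in $r$ comes from the analysis, from the constant update, or from the direction itself.

Adaptive updates of $\mu$ are well established; see Papp and Varga \cite{PV} for recent ones with full steps. Up to a scalar factor, the direction of \cite{KMB} is the self-regular direction of Peng, Roos and Terlaky \cite{PRT} with barrier degree $q=r-1$. With damped self-regular steps and an adaptive $\mu$, Salahi and Terlaky \cite{ST} obtained $O(qn^{(q+1)/(2q)}L)$ iterations for (LP). As for lower bounds, Todd and Ye \cite{TY} showed that long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor, and Allamigeon et al.\ \cite{ABGJ} showed that log-barrier methods are not strongly polynomial. Both results confine the iterates to a neighbourhood of the central path, and neither addresses the exponent $r$.

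In this paper, we find the order of the worst-case complexity of the \emph{best} deterministic rule for $\mu$, with full steps, a central starting point and a stable Hessian (Theorem~\ref{main}). It is
\[
\sqrt{\frac{nr}{\log(2r)}}\;L\quad\text{if } r\le c\sqrt{n\log n},
\qquad\qquad rL\quad\text{if } r\ge C\sqrt{n\log n}.
\]
The rule sees the objective only at the iterates, but it may decrease or increase $\mu$ by any amount, provided that the iterates stay positive. For linear and convex quadratic objectives, we lower the dependence on $r$ in the first range to at most $r^{1/3}$ (Theorem~\ref{quad}). So the passage from (LP) to (LCCO) has a polynomial cost for this family. Our Newton system contains a residual term that \cite{KMB} omits, and Remark~\ref{rem} shows why it is needed.

The threshold comes from a cup game. When $\mu$ is well below most products $x_iz_i$, the step is essentially an affine scaling step \cite{MAR} of length $2/r$. It causes second-order errors of total relative size about $n/r^2$, and the choice of $\mu$ can correct only the lowest products. In a cup game, one player spreads a unit of water over $n$ cups in each round and the other empties one cup. The first player can force a level of order $\log n$, and no more \cite{DS,BFK}. We borrow from this literature the harmonic filling strategy and the use of a soft maximum as a potential. We also use the resisting oracle technique of Nemirovski and Yudin \cite{NY}.

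The rest of the paper has four sections. Section~\ref{s2} describes the class of problems, and Section~\ref{s3} the directions and the admissible rules. Section~\ref{s4} proves the upper bounds, then the lower bound, and ends with the two theorems. Section~\ref{s5} concludes.

\section{The central path and the class of problems}\label{s2}

We consider the problem
\begin{equation*}
f^*=\min\{f(x):\ Ax=b,\ x\ge0\},\tag{P}
\end{equation*}
where $A\in\mathbb R^{m\times n}$ has rank $m$, $0\le m<n$, and $f$ is convex on $\mathbb R^n_+$ and of class $C^2$ on $\mathbb R^n_{++}$. Operations on vectors are componentwise. We write $\one$ for the vector of ones, $e_i$ for the unit vectors, and $\|\cdot\|$ for the Euclidean or spectral norm. The $\mu$-center is the solution of
\begin{equation}\label{center}
Ax=b,\qquad A^Ty+z=\nabla f(x),\qquad xz=\mu\one,\qquad x,z>0.
\end{equation}
We start at the $\mu^{(0)}$-center and look for $x$ with $f(x)-f^*\le\epsilon$. Throughout,
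\[
L=\log\frac{n\mu^{(0)}}{\epsilon}\ge8,\qquad \gamma_r=\sqrt{\frac{\log(2r)}{r}}<1 .
\]

Fix $0<\rho\le\frac12$. We call $f$ \emph{$\rho$-stable} if
\begin{equation}\label{stable}
\tfrac34\nabla^2f(x)\preceq\nabla^2f(x+s)\preceq\tfrac54\nabla^2f(x)
\qquad\text{whenever }x>0,\ \|s/x\|\le\rho .
\end{equation}
Related conditions appear in \cite{Zhu,KSJ}. Linear and convex quadratic functions are $\rho$-stable, and so is every $f$ with $\|\nabla^2f-I\|\le\frac1{10}$. The entropy $\sum x_i\log x_i$ is $\frac15$-stable.

\section{The parametric directions and the choice of $\mu$}\label{s3}

Let $Ax=b$, $x,z>0$ and $\mu>0$. Put
\[
v=\sqrt{xz},\qquad t=\sqrt\mu,\qquad w=v/t,\qquad H=\nabla^2f(x),\qquad h=\nabla f(x)-A^Ty-z .
\]
We write the centering equation in \eqref{center} as $\psi(w^2)=\psi(\one)$, that is, $w^r=\one$. Newton's method then gives
\begin{equation}\label{newton}
A\Delta x=0,\qquad A^T\Delta y+\Delta z=H\Delta x+h,\qquad z\Delta x+x\Delta z=2vd,
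\end{equation}
where $d=\frac1r\,v\,(w^{-r}-\one)$. The proximity measure of \cite{KMB} is $\Gamma=\|d\|/t$.

\subsection{Primal-dual algorithm with an arbitrary rule}

A \emph{rule} chooses $\mu>0$ deterministically. It may use $A,b,r,\rho,\epsilon$, the past and current iterates, and the values and all derivatives of $f$ at those iterates. In particular, it knows the Newton step for every candidate $\mu$ before it chooses.

\begin{algorithm}[H]
\caption{Full-Newton step algorithm for (LCCO)}
\begin{algorithmic}
\State \textbf{Input:} $r\in\mathbb N^*$, a rule, and the $\mu^{(0)}$-center $(x,y,z)$.
\Loop
\State choose $\mu>0$ by the rule and solve \eqref{newton};
\State $(x,y,z):=(x+\Delta x,\,y+\Delta y,\,z+\Delta z)$;
\State if $x$ or $z$ is not strictly positive, stop with failure.
\EndLoop
\end{algorithmic}
\end{algorithm}

The subscript $+$ marks quantities after a step, and a step is \emph{feasible} if $x_+,z_+>0$. Let $\mathcal N(n,r,L)$ be the least $k$ such that some rule reaches $f(x)-f^*\le\epsilon$ within $k$ feasible steps on every $\rho$-stable problem with the given $n$ and $L$.

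For the analysis, put
\[
q=\frac v2\Bigl(\frac{\Delta x}x-\frac{\Delta z}z\Bigr),\qquad
\lambda=\frac{v+d}{v}=\Bigl(1-\frac1r\Bigr)\one+\frac{w^{-r}}r .
\]
The last equation of \eqref{newton} gives
\begin{equation}\label{step}
x_+=x\Bigl(\lambda+\frac qv\Bigr),\quad z_+=z\Bigl(\lambda-\frac qv\Bigr),\quad
v_+^2=\lambda^2v^2-q^2,\quad \Delta x^T\Delta z=\|d\|^2-\|q\|^2 .
\end{equation}
A step is therefore feasible exactly when $|q|<\lambda v$. In that case $x_+<2\lambda x$ and $z_+<2\lambda z$.

\begin{remark}\label{rem}
The system in \cite{KMB} is \eqref{newton} without $h$. For quadratic $f$ the two agree, because $h$ stays zero. In general $h$ cannot be dropped. Take the constraint $x_1+x_2=3$ and $f(x)=\varphi(x_1)$ with $\varphi(s)=\exp(s-1)-s$, so that the solution is $(1,2)$. Without $h$, we have $\Delta z_1-\Delta z_2=\varphi''(x_1)\Delta x_1$. Since $\varphi'$ is strictly convex, the quantity $\varphi'(x_1)-z_1+z_2$ starts at $0$, never decreases, and increases whenever $x$ moves. It would tend to $0$ if $x\to(1,2)$ and $x^Tz\to0$. Hence this convergence is impossible from any $x^{(0)}\ne(1,2)$.
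\end{remark}

\section{Theoretical results}\label{s4}

\subsection{Three rules}

Write $\|s\|_H=\sqrt{s^THs}$, and let $\beta$ be the least number such that $|h^Ts|\le\beta\|s\|_H$ for all $s$. At the starting point $\beta=0$.

\begin{lemma}\label{one}
Let $f$ be $\rho$-stable, $\nu=\min_iv_i$ and $\max\{\|d\|,\beta\}\le D\le\rho\nu/3$. Then the step is feasible, and
\[
\|q\|^2\le\tfrac54D^2,\qquad \|\Delta x/x\|,\ \|\Delta z/z\|\le3D/\nu,\qquad \beta_+\le0.6D,\qquad f(x)-f^*\le3x^Tz .
\]
\end{lemma}

\begin{proof}
Let $\ell=\|\Delta x\|_H$. By \eqref{newton} and \eqref{step},
\[
\|d\|^2-\|q\|^2=\ell^2+h^T\Delta x\ge\ell^2-\beta\ell .
\]
Hence $\|q\|^2\le\|d\|^2+\beta^2/4$ and $\ell\le\beta+\|d\|\le2D$. The vectors $\Delta x/x$ and $\Delta z/z$ are $(d\pm q)/v$. Their norms are thus at most $3D/\nu\le\rho<1$, and the step is feasible. Next, $h_+=\nabla f(x_+)-\nabla f(x)-H\Delta x$, so \eqref{stable} gives
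\[
|h_+^Ts|\le\tfrac14\ell\|s\|_H\le\tfrac{D}{\sqrt3}\|s\|_{H_+}\qquad\text{for all }s .
\]

Finally, let $x+s$ be feasible for (P), and put $\vartheta=\rho/(\rho+\|s/x\|)$. By convexity and \eqref{stable},
\[
f(x+s)-f(x)\ge\frac{f(x+\vartheta s)-f(x)}{\vartheta}\ge z^Ts-\beta\|s\|_H+\tfrac38\vartheta\|s\|_H^2\ge z^Ts-\frac{\beta^2}{\vartheta}.
\]
Since $s/x\ge-\one$, we have $z^Ts\ge\sum v_i^2(|s_i/x_i|-2)\ge\nu^2\|s/x\|-2x^Tz$. Since $\beta\le\rho\nu$, we have $\beta^2/\vartheta\le\nu^2(1+\|s/x\|)$. The last claim follows.
\end{proof}

A \emph{tracking rule} maintains a level $\tau$, initially $\sqrt{\mu^{(0)}}$. At each iteration it picks $\eta\in[0,\frac1{4r}]$ and sets
\[
t=\tau(1-r\eta)^{1/r},\qquad \tau_+=(1-\eta)\tau .
\]
With $u=v/\tau$, $\phi(u)=(u^{1-r}-u)/r$ and $\sigma=q^2/\tau_+^2$, we obtain
\begin{equation}\label{track}
\frac d\tau=(1-r\eta)\phi(u)-\eta u,\qquad u_+^2=\bigl(u+\alpha\phi(u)\bigr)^2-\sigma,\qquad
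\alpha=\frac{1-r\eta}{1-\eta}\in\bigl[\tfrac34,1\bigr].
\end{equation}

\begin{lemma}\label{inv}
Let $f$ be $\rho$-stable and $0<\gamma\le\min\{\rho,\frac14\}$. Let $T>1$ and $a=(T-1)/r$ satisfy $aT\le2^{-10}$. Consider a tracking rule with
\[
\eta\le\bar\eta=\min\Bigl\{\frac1{4r},\frac{\gamma}{16\sqrt n}\Bigr\}.
\]
If $u^{-r}\le T\one$ at the current and all earlier iterates, then
\[
u\le(1+a)\one,\qquad \|\phi(u)\|\le4\gamma\sqrt{aT},\qquad f(x)-f^*\le12n\tau^2 .
\]
Moreover, the next step is feasible for every $\eta\in[0,\bar\eta]$, and
\[
\|\Delta x/x\|,\ \|\Delta z/z\|\le\gamma,\qquad \|\sigma\|_1\le\gamma^2,\qquad u_+^2\ge(1-2\gamma^2)\one .
\]
\end{lemma}

\begin{proof}
For a scalar $u>0$, the inequality of the means gives $u+\phi(u)\ge1$. Together with Bernoulli's inequality $u^r\ge1+r(u-1)$, this yields
\begin{align}
1-u&\le\phi(u)\le\min\{a,\,T(1-u^2)\} &&\text{if } T^{-1/r}\le u\le1,\label{low}\\
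(u-1)/T&\le-\phi(u)\le\min\{u-1,\,2/r\} &&\text{if } 1\le u\le1+a.\label{high}
\end{align}
Write $(\cdot)^+$ for the positive part. We have $u+\alpha\phi(u)\ge1-\frac14(1-u)^+$, so \eqref{track} gives, in each component,
\begin{equation}\label{deficit}
(1-u_+^2)^+\le\tfrac12(1-u^2)^++\sigma .
\end{equation}
We prove by induction that
\begin{equation}\label{hyp}
\sum(1-u_i^2)^+\le2\gamma^2,\qquad u\le(1+a)\one,\qquad \sum(u_i-1)^+\le\tfrac83T^2\gamma^2,\qquad \beta\le\frac{\gamma\tau}4 .
\end{equation}
This holds at the start, where $u=\one$. Assume it at the current iterate. By \eqref{low}, the positive components of $\phi(u)$ have sum at most $2T\gamma^2$. Since $T\min\{a,2/r\}\le3a$, \eqref{low} and \eqref{high} give
\[
\|\phi(u)\|^2\le2aT\gamma^2+\tfrac83T^2\gamma^2\min\{a,2/r\}\le10aT\gamma^2 .
\]
Hence $\|d\|/\tau\le\gamma/8+2\bar\eta\sqrt n\le\gamma/4$. As $\min_iu_i\ge\frac34$, Lemma~\ref{one} applies with $D=\gamma\tau/4$. It gives feasibility, the bounds on $\Delta x/x$, $\Delta z/z$ and $f(x)-f^*$, and also $\|\sigma\|_1\le\gamma^2$ and $\beta_+\le\gamma\tau_+/4$.

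The first inequality of \eqref{hyp} is preserved by \eqref{deficit}. The second is preserved because components below $1$ rise by at most $a$, and the others do not rise. For the third, \eqref{high} gives
\[
\sum(u_{+,i}-1)^+\le\Bigl(1-\frac3{4T}\Bigr)\sum(u_i-1)^++2T\gamma^2\le\tfrac83T^2\gamma^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{small}
For every $r$, we have $\mathcal N(n,r,L)=O\bigl((\sqrt n/(\rho\gamma_r)+r)L\bigr)$.
\end{lemma}

\begin{proof}
Take $\kappa=\rho/64$, $\gamma=\kappa\gamma_r$, $T=(2r)^{2\kappa^2}$, and $\eta=\bar\eta$ at every iteration. Then
\[
aT\le \frac{T^2\log T}r\le\frac{4\kappa^2\log(2r)}{\sqrt{2r}}\le2^{-10}.
\]
By Lemma~\ref{inv}, each new iterate satisfies $u_i^{-r}\le(1-2\gamma^2)^{-r/2}\le\exp(2r\gamma^2)=T$. So the lemma applies at every iterate, and $f(x^{(k)})-f^*\le12n\mu^{(0)}(1-\bar\eta)^{2k}$.
\end{proof}

The second rule takes $\mu$ proportional to a power mean of the products $x_iz_i$, in the spirit of the adaptive targets of \cite{ST}.

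\begin{lemma}\label{large}
There is $C=C(\rho)$ with the following property. Let $f$ be $\rho$-stable, $n\ge2$, $r\ge C\sqrt{n\log n}$ and $\zeta=3200n/r^2$. If $\mu$ is always chosen so that
\[
\sum_iw_i^{-r}=(r-1)\zeta,
\]
then all steps are feasible and $f(x^{(k)})-f^*\le3n\mu^{(0)}\exp(-k/r)$.
\end{lemma}

\begin{proof}
Put $\lambda_0=1-1/r$ and $p=2+\log n$. For $C$ large,
\[
p\zeta\le\tfrac1{100},\quad n^{p/r}\le2,\quad 2\zeta\le\frac{\sqrt n}r\le\frac{\rho}{48},\quad \frac{6\zeta}n\le\frac1r,\quad \lambda_0^2\ge\tfrac45 .
\]
Let $\nu=\min_iv_i$ and $\pi_i=v_i^{-r}/\sum_jv_j^{-r}$. The rule gives $\lambda=\lambda_0(\one+\zeta\pi)$. Since $\sum\pi_iv_i^r\le n\nu^r$, Jensen's inequality gives
\begin{equation}\label{jensen}
\sum\pi_iv_i\le2\nu,\qquad \sum\pi_iv_i^2\le2\nu^2,\qquad \sum\pi_iv_i^{-p}\ge\tfrac12\nu^{-p}.
\end{equation}
Define $R=\|v\|/(\nu\sqrt n)$ and $\Phi=\|v\|\,\|v^{-1}\|_p/\sqrt n$, so that $1\le R\le\Phi\le\exp(1)R$. We show by induction that $\Phi\le15$ and $\beta\le D:=16\nu\sqrt n/r$. Both hold at the start.

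We have $d=\lambda_0\zeta\pi v-v/r$, so $\|d\|\le2\zeta\nu+15\nu\sqrt n/r\le D$. By Lemma~\ref{one}, the step is feasible, and $\sigma:=q^2/(\lambda v)^2$ satisfies $\|\sigma\|_1\le400n/r^2=\zeta/8$. By \eqref{step},
\[
v_+=\lambda_0v(\one+\zeta\pi)\sqrt{\one-\sigma}.
\]
Thus $\nu_+\ge0.6\nu$, and the bound on $\beta$ is preserved. We now use \eqref{jensen} together with $(1+\zeta\pi_i)^{-p}\le1-p\zeta\pi_i/2$ and $(1-\sigma_i)^{-p/2}\le1+p\sigma_i$. This gives
\begin{align*}
\sum\Bigl(\frac{v_{+,i}}{\lambda_0}\Bigr)^{-p}&\le\sum v_i^{-p}-\frac{p\zeta}4\nu^{-p}+\frac{p\zeta}8\nu^{-p}\le\Bigl(1-\frac{p\zeta}{8n}\Bigr)\sum v_i^{-p},\\
\|v_+/\lambda_0\|^2&\le\|v\|^2+6\zeta\nu^2=\Bigl(1+\frac{6\zeta}{nR^2}\Bigr)\|v\|^2 .
\end{align*}
Therefore $\Phi_+\le\Phi\exp\bigl(\frac\zeta n(\frac3{R^2}-\frac18)\bigr)$. If $R\ge5$, then $\Phi_+\le\Phi$. Otherwise $\Phi_+\le5\exp(1+3\zeta/n)\le15$. This completes the induction. The second estimate also gives $\|v_+\|^2\le\exp(-1/r)\|v\|^2$, and Lemma~\ref{one} bounds the error.
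\end{proof}

The third rule takes advantage of the overshoot of Newton's method. A component that falls far enough is thrown well above the level $\tau$, where it can absorb many later errors.

\begin{lemma}\label{cube}
Let $f$ be linear or convex quadratic, $r\ge2^{30}$, $T=r^{1/3}$ and $\gamma=1/(16T)$. Consider the tracking rule that takes the largest $\eta\in[0,\bar\eta]$ for which $u_+^{-r}\le T\one$. This rule is well defined, and at least half of any $\lfloor T/4\rfloor$ consecutive steps have $\eta=\bar\eta$.
\end{lemma}

\begin{proof}
Here $h=0$. Let $S=\operatorname{diag}\sqrt{z/x}$, and let the columns of $Z$ form a basis of $\ker A$. Solving \eqref{newton} gives $d+q=S\Delta x=2Pd$, where
\[
P=SZ\bigl(Z^T(S^2+H)Z\bigr)^{-1}Z^TS,\qquad 0\preceq P\preceq I .
\]
Thus $q=Rd$ with $R=2P-I$ and $\|R\|\le1$. Since $aT\le1/T\le2^{-10}$, Lemma~\ref{inv} applies with $\rho=\frac12$ and gives $\|\phi(u)\|\le1/(4\sqrt r)$. For $\eta=0$, \eqref{track} then gives $u_{+,i}^2\ge1-1/(16r)$. So $\eta=0$ is admissible, and by induction the rule is well defined.

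If a step has $\eta<\bar\eta$, then by continuity some index $i$ has $u_{+,i}^{-r}=T$. We choose one such index and call it the \emph{witness} of the step. We now count witnesses in a window of $\lfloor T/4\rfloor$ steps.

\emph{Distinct witnesses.} By \eqref{deficit}, a witness has $\sigma_i\ge\frac12(1-T^{-2/r})\ge4/r$, so $|q_i|/\tau\ge3/(2\sqrt r)$. By \eqref{low} and \eqref{high}, $|u-\one|\le T|\phi(u)|$. Hence
\[
\|d/\tau+\eta\one\|\le(1+\eta T)\|\phi(u)\|\le\frac1{2\sqrt r}.
\]
It follows that $\bar\eta\,|(R\one)_i|\ge1/\sqrt r$. So the vector $p=R\one/\sqrt n$, whose norm is at most $1$, satisfies $p_i^2\ge1/(r\gamma^2)=256/T$.

This vector moves slowly. If $\log S$ varies with velocity $\Lambda$, then $P$ varies with velocity $(I-P)\Lambda P+P\Lambda(I-P)$, whose norm is at most $2\|\Lambda\|$. Lemma~\ref{inv} gives $\|\log S_+-\log S\|\le2\gamma$, so $\|p_+-p\|\le8\gamma$. The componentwise maximum of $|p|$ over the window thus has norm at most $1+8\gamma T/4\le2$. There are consequently at most $T/64$ distinct witnesses.

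\emph{Repeated witnesses.} Let $i$ be the witness of steps $k<k'$ of the window. At step $k+1$,
\[
u_i+\alpha\phi(u_i)=T^{-1/r}(1+\alpha a)\ge1+\frac{2T}{3r}.
\]
At every later step, $(u_i+\alpha\phi(u_i))^2\ge u_i^2-3/r$. Since $u_i<1$ after step $k'$, the sum of $\sigma_i$ over steps $k+1,\dots,k'$ is at least $\frac{4T}{3r}-\frac{3T}{4r}\ge\frac T{2r}$. The sum of $\|\sigma\|_1$ over the window is at most $T\gamma^2/4$. So there are at most $r\gamma^2/2=T/512$ repetitions.

In total, at most $T/64+T/512\le\frac12\lfloor T/4\rfloor$ steps have $\eta<\bar\eta$.
\end{proof}

\subsection{A lower bound for every rule}

We take $m=0$ and $x^{(0)}=z^{(0)}=\one$, so that $\mu^{(0)}=1$. (To have $m=1$, append a variable fixed by $x_{n+1}=1$. It does not affect the other components of a step.) At each iterate $x$, an adversary announces a symmetric matrix $E$ and declares that
\[
f(x')=\tfrac12\|x'\|^2+\tfrac12(x'-x)^TE(x'-x)\qquad\text{for }x'\text{ near }x .
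\]
The rule then chooses $\mu$. Since $\nabla f(x)=x$ and $H=I+E$, \eqref{newton} and \eqref{step} give
\begin{equation}\label{game}
g:=E\Delta x=z_+-x_+,\qquad \Delta x=s-\frac{x}{x+z}\,g,\qquad q=v\,\frac{\lambda(z-x)-g}{x+z},
\end{equation}
where
\[
s=\frac{2vd+x(z-x)}{x+z}.
\]
Each component of $s$ is an affine, strictly increasing function of $t^r$.

The adversary uses $E=\kappa E^0$ with $\kappa\in[\delta,2\delta]$, where $\delta\le10^{-3}$ is an absolute constant fixed in the next lemma. We call $E^0$ a \emph{move} at $(x,z)$ if $\|E^0\|\le1$, some row of $E^0$ is zero, and, for each such $\kappa$, every feasible step with $\Delta x\ne0$ has $g\ne0$. A \emph{null step} is a step with $\Delta x=0$. It leads to the pair $(x,x)$.

\begin{lemma}\label{real}
Suppose that the adversary always plays a move, and keeps the same $E$ after a null step. If $\delta$ is small enough, the factors $\kappa$ can be chosen so that any finite run is the run of the rule on a function $f\in C^\infty(\mathbb R^n)$ with
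\[
\|\nabla^2f-I\|\le\tfrac1{10},\qquad f^*=0,\qquad f(x^{(k)})=\tfrac12\|x^{(k)}\|^2 .
\]
\end{lemma}

\begin{proof}
Let $x'\ne x$ be an earlier iterate, and suppose that a feasible step leads to it. Then $E^0(x'-x)\neq0$. If row $o$ of $E^0$ is zero, the equation $x'_o-x_o=s_o$ determines $t$, and hence $s$. The second equation of \eqref{game} then determines $\kappa$. The adversary avoids these finitely many values for $(x,z)$, and also those for $(x,x)$ if a null step is possible. The run then never returns to a point that it has left, so each visited point $\bar x$ receives a single matrix $E_{\bar x}$.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put
\[
f(x)=\tfrac12\|x\|^2+\tfrac12\sum_{\bar x}\chi\bigl(\|x-\bar x\|^2/\varsigma^2\bigr)\,(x-\bar x)^TE_{\bar x}(x-\bar x),
\]
where $\varsigma$ is so small that the closed balls of radius $\varsigma$ around the visited points are disjoint and lie in $\mathbb R^n_{++}$. Differentiating twice gives $\|\nabla^2f-I\|\le C_\chi\delta$, where $C_\chi$ depends only on $\chi$. We take $\delta\le1/(10C_\chi)$. Then $f$ is convex, $f(0)=0$ and $\nabla f(0)=0$.
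\end{proof}

\begin{lemma}\label{couple}
Let $n$ be large, $x,z>0$, and let $G$ be a set of at least $n/2$ indices. There is a matrix $E^0$, which is a move at both $(x,z)$ and $(x,x)$, such that for every feasible step from either pair,
\[
\|\Delta x\|\le\frac{20}\delta\max_{l\in G}x_l ,
\]
and some $i,j\in G$ satisfy
\[
|g_i|\ge\frac\delta5\|\Delta x\|,\qquad g_j=-2g_i,\qquad |s_i|,|s_j|\le\frac{6\|\Delta x\|}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
As $t$ varies, the vectors $s$ of the two pairs lie in a subspace $V$ of dimension at most $4$. The diagonal entries of the orthogonal projector onto $V$ have sum at most $4$, so at most $n/8$ of them exceed $32/n$. Also, one of the inequalities $x_l\ge z_l$ and $x_l\le z_l$ holds for at least $n/4$ indices of $G$. We can therefore choose nine indices
\[
J=\{o,i_1,\dots,i_4,j_1,\dots,j_4\}\subset G
\]
on which this inequality holds and $s_l^2\le32\|s\|^2/n$ for all $s\in V$.

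Let $b_1,\dots,b_4$ be orthonormal vectors that vanish on $J$, and whose span contains each vector of $V$ with its components in $J$ set to zero. Put
\[
a_k=\frac{e_{i_k}-2e_{j_k}}{\sqrt5},\qquad E^0=\sum_{k=1}^4\bigl(a_kb_k^T+b_ka_k^T\bigr).
\]
Then $\|E^0\|=1$, and row $o$ is zero. We have $\sum_k(b_k^Ts)^2\ge(1-288/n)\|s\|^2$, and \eqref{game} gives $\|\Delta x-s\|\le2\delta\|\Delta x\|$. Hence some $k$ satisfies $|b_k^T\Delta x|\ge0.45\|\Delta x\|$. As $g_{i_k}=\kappa\,b_k^T\Delta x/\sqrt5$, the indices $i=i_k$ and $j=j_k$ have the stated properties. In particular, $E^0$ is a move.

If $x\ge z$ on $J$, choose $l\in\{i,j\}$ with $g_l\ge0$. By \eqref{game},
\[
0<x_{+,l}\le x_l+\frac{6\|\Delta x\|}{\sqrt n}-\frac\delta{10}\|\Delta x\| ,
\]
which bounds $\|\Delta x\|$ as required. If $x\le z$ on $J$, choose $l$ with $g_l\le0$, and use $z_+=x+s+\frac z{x+z}g$ in the same way.
\end{proof}

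In the next three lemmas, $r_0\le r\le\sqrt{n\log n}$ and $\gamma=\gamma_r$. The constants in $O(\cdot)$ depend only on $\delta$. We fix a large constant $K$, and then take $r_0$ large. The symbol $o(\cdot)$ refers to $r\to\infty$, uniformly in $n$. With $\omega=K^2\gamma/\sqrt n$, the range of $r$ gives
\begin{equation}\label{scales}
\omega=o(1/r),\qquad \gamma^4=o(1/r),\qquad 1/r=o(\gamma^2),\qquad n^{-1/2}=O(\gamma^2).
\end{equation}

A pair $(x,z)$ is \emph{regular at level $\tau$} if $\|x-z\|\le K\gamma\tau$ and there is a set $G$ of at least $n/2$ indices on which $|x_l-\tau|,|z_l-\tau|\le\omega\tau$. It is \emph{critical at level $\tau$} if there are a set $W$ of at least $n/3$ indices on which $x_l,z_l=\tau(1+O(\gamma^2))$, and two other indices $i,j$ with
\begin{gather*}
x_i,z_i,x_j,z_j\le3\tau,\qquad v_i\ge\tau/2,\qquad |x_i-z_i|\ge\gamma\tau,\\
(1+7\gamma^2)v_j\le v_i,\qquad (1+7\gamma^2)v_i\le\min_{l\in W}v_l .
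\end{gather*}
The equations \eqref{game} are homogeneous in $(x,z,t)$, so we take $\tau=1$ in the proofs.

\begin{lemma}\label{dich}
Let $(x,z)$ be regular at level $\tau$, and let the move satisfy the conclusions of Lemma~\ref{couple} for its set $G$. After a feasible step, the new pair is either regular at a level $\tau(1+O(\omega))$ or critical at level $\tau$.
\end{lemma}

\begin{proof}
We distinguish two cases according to the length of the step.

\medskip\noindent\textit{Case 1: $\|\Delta x\|\le K\gamma$.}
Since $\Delta z=\Delta x+g+x-z$, we have $\|\Delta z\|\le3K\gamma$. Put $\omega'=7K\gamma/\sqrt n$. At least $3n/4$ indices $l$ satisfy
\[
|\Delta x_l|,\ |\Delta z_l|,\ |x_l-z_l|\le\omega' .
\]
For these indices, \eqref{newton} and $x_l+z_l\le2v_l+\omega'$ give
\begin{equation}\label{pin}
|t^rv_l^{2-r}-v_l^2|\le r\omega'(v_l+\omega').
\end{equation}
One of them belongs to $G$, and for it \eqref{pin} gives $t=1+O(\omega)$. All of them then have $v_l\ge\frac12$. Otherwise the left side of \eqref{pin} would be at least $t^2-\frac14$, while the right side would be $o(1)$. Dividing by $v_l^2$ gives $(t/v_l)^r=1+O(r\omega')$, so $v_l=t(1+O(\omega'))$. Hence $x_{+,l},z_{+,l}=t(1+O(\omega'))$, and this relative error is at most $\omega$ when $K$ is large. Also $\|x_+-z_+\|\le2\delta K\gamma\le K\gamma t$. The new pair is regular at level $t$.

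\medskip\noindent\textit{Case 2: $\|\Delta x\|>K\gamma$.}
By Lemma~\ref{couple}, $\|\Delta x\|$ and $\|g\|$ are $O(1)$. So at least $n/3$ indices of $G$ have $\Delta x_l,g_l=O(n^{-1/2})$. By \eqref{scales}, they can serve as $W$. For $l\in\{i,j\}$, with $i,j$ as in Lemma~\ref{couple}, \eqref{game} and \eqref{scales} give
\[
x_{+,l}=1-\tfrac12g_l+O(\gamma^2),\qquad z_{+,l}=1+\tfrac12g_l+O(\gamma^2).
\]
Both numbers are positive, so both are at most $3$. Moreover,
\[
v_{+,i}^2=1-\tfrac14g_i^2+O(\gamma^2),\qquad 0<v_{+,j}^2=1-g_i^2+O(\gamma^2),\qquad |g_i|\ge\frac{\delta K\gamma}5 .
\]
For $K$ large, these relations show that the new pair is critical.
\end{proof}

Next we show that one low component forces the rule to choose a small $\mu$.

\begin{lemma}\label{guard}
Suppose that rows $j$ and $l$ of $E^0$ are those of $e_je_l^T+e_le_j^T$, that $x_j,z_j\le6$, and that $x_l,z_l\in[\frac12,2]$. Let $\nu$ satisfy
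\[
\max\{(1+6\gamma^2)v_j,\ 1/r\}\le\nu\le v_l .
\]
Then every feasible step has $1-\frac1r\le\lambda_i\le1-\frac1{2r}$ for all $i$ with $v_i\ge\nu$.
\end{lemma}

\begin{proof}
Put $X=(t/\nu)^r$ and $Y=1+X/r$, so that $\lambda_l\le Y$. Feasibility gives $0<x_{+,l},z_{+,l}<4Y$, and thus $|\Delta x_l|,|g_l|\le4Y$. Since $g_l=\kappa\Delta x_j$ and $g_j=\kappa\Delta x_l$, we get $x_{+,j},z_{+,j}=O(Y)$. By \eqref{step},
\[
2\lambda_jv_j^2=z_jx_{+,j}+x_jz_{+,j}=O(Y).
\]
On the other hand, $(1+6\gamma^2)^{r-2}\ge r^5$ for $r\ge r_0$, so
\[
r\lambda_jv_j^2\ge t^rv_j^{2-r}\ge r^5\nu^2X\ge r^3X .
\]
Hence $r^3X=O(r+X)$. This forces $X\le\frac12$, which proves the claim.
\end{proof}

\begin{lemma}\label{cups}
Let $r_0\le r\le c\sqrt{n\log n}$, where $c=\delta/110$. From a pair that is critical at level $\tau$, the adversary has moves that force a failure after finitely many steps. Until then, there is no null step, and at least $n/4$ components of $x$ are at least $\tau/2$.
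\end{lemma}

\begin{proof}
We assume that all steps are feasible and derive a contradiction.

\medskip\noindent\textit{The first step.}
Remove an index $j'$ from $W$, and play $E^0=e_je_{j'}^T+e_{j'}e_j^T+e_ie_i^T$. Lemma~\ref{guard} applies with $\nu=v_i$. If $\Delta x_i$ were zero, we would have $z_{+,i}=x_{+,i}=x_i$, and \eqref{step} would give $x_i=(2\lambda_i-1)z_i$. This contradicts $|x_i-z_i|\ge\gamma$. So $g_i\ne0$, the step is not null, and $E^0$ is a move.

On $W$ we have $g=0$ and $q=O(\gamma^2)$. Therefore $x_+=z_+$ and $(1-2/r)v\le v_+\le v$ on $W$. Also $v_{+,i}\le v_i$ and $x_{+,i},z_{+,i}\le6$.

\medskip\noindent\textit{The invariant.}
Split $W$ into a set $B$ of $\lceil n/4\rceil$ indices, a set $U$ of $\lceil n^{1/5}\rceil+1$ indices called \emph{cups}, and a reserve $F$. Each further step removes one index from $U$ and one from $F$. Put $N=|U|-1$ and $M=\sqrt n/r$, and note that
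\begin{equation}\label{M}
M^2\log n\ge c^{-2}.
\end{equation}
We continue while $N\ge n^{1/10}$. After $k$ further steps, we claim the following.
\begin{itemize}
\item[(a)] On $B\cup F$, we have $|x_l-z_l|\le\frac1{10r}$ and $v_l=1+O(\gamma^2+k/r)=1+o(1)$.
\item[(b)] On $U$, we have $|x_l-z_l|\le4\delta M/\sqrt N$ and $1/r\le v_l\le1+O(\gamma^2)$.
\item[(c)] Some other index $j$ has $x_j,z_j\le6$ and $(1+6\gamma^2)v_j\le v_l$ for all $l\in B\cup U\cup F$.
\end{itemize}
This holds for $k=0$, with the index $i$ of the first step in the role of $j$.

\medskip\noindent\textit{The move.}
Assume (a)--(c). Now let $i$ be a cup with the smallest $v_i$, and let $j'\in F$. Let $a$ be the unit vector that is constant and positive on $B$ and zero elsewhere. Let $p$ be a unit vector supported on $U$, with
\[
p_i^2=\tfrac12,\qquad p_l^2=\frac1{2N}\ \ (l\in U\setminus\{i\}),\qquad p_l(z_l-x_l)\ge0\ \ (l\in U).
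\]
Play
\[
E^0=e_je_{j'}^T+e_{j'}e_j^T+ap^T+pa^T .
\]
By Lemma~\ref{guard}, $-v_l/r\le d_l\le-v_l/(2r)$ on $B\cup U\cup F$. By (a), $-s_l$ lies between $0.39/r$ and $1.2/r$ on $B$. On $U$, $|s_l|\le|d_l|+|x_l-z_l|$. With (b), this gives
\[
M/6\le-a^Ts\le M,\qquad |p^Ts|\le2\sqrt{|U|}/r+5\delta M\le6\delta M .
\]
Put $P=a^T\Delta x$ and $Q=p^T\Delta x$. On $B\cup U$ we have $g=\kappa(Qa+Pp)$, so \eqref{game} gives $|P-a^Ts|\le2\delta|Q|$ and $|Q-p^Ts|\le2\delta|P|$. Consequently,
\begin{equation}\label{PQ}
M/7\le-P\le2M,\qquad |Q|\le10\delta M .
\end{equation}
In particular $g\ne0$, the step is not null, and $E^0$ is a move.

\medskip\noindent\textit{The effect on the cups.}
Since $P<0$, we have $g_l(z_l-x_l)\le0$ on $U$. Hence
\begin{equation}\label{loss}
|q_l|=v_l\,\frac{|g_l|+\lambda_l|z_l-x_l|}{x_l+z_l}\qquad(l\in U).
\end{equation}
The condition $|q_i|<\lambda_iv_i$ gives $|g_i|<2\min\{x_i,z_i\}\le2v_i$. By \eqref{PQ}, $|g_i|\ge\delta M/10$. So every cup has $v_l\ge\delta M/20$, and (b) gives $M\le40/\delta$. Thus $r\ge\delta\sqrt n/40$, and \eqref{M} implies
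\begin{equation}\label{negl}
\gamma^2+(k+1)/r=O(n^{-3/10})=o(M^2).
\end{equation}
On $U$ we now have $|x_l-z_l|=o(v_l)$, so $x_l+z_l=(2+o(1))v_l$. Then \eqref{loss} gives $q_l^2\ge g_l^2/5$ on $U$, and $q_l^2=O(M^2/N)$ for $l\ne i$. By \eqref{step},
\begin{equation}\label{drop}
v_{+,i}^2\le v_i^2-\frac{\delta^2M^2}{500},\qquad
v_l^2-o(M^2)\le v_{+,l}^2\le v_l^2-\frac{\delta^2M^2}{500N}\quad(l\in U\setminus\{i\}).
\end{equation}

\medskip\noindent\textit{The induction.}
Remove $i$ from $U$ and $j'$ from $F$. On $F$ we have $g=0$, and on $B$ we have $|g_l|\le40\delta^2/r$ by \eqref{PQ}. On both sets $v_l$ therefore changes by $O(1/r)$. With \eqref{negl}, this proves (a). Property (b) follows from $|g_l|\le4\delta M/\sqrt{2N}$ and \eqref{drop}, which gives $v_{+,l}\ge\delta M/30\ge1/r$.

By the choice of $i$, \eqref{negl} and \eqref{drop}, every $l\in B\cup U\cup F$ has $v_{+,l}^2\ge v_i^2-o(M^2)$. The first inequality of \eqref{drop} and $\gamma^2=o(M^2)$ then give $(1+6\gamma^2)v_{+,i}\le v_{+,l}$. Also $x_{+,i}<2x_i\le6$ and $z_{+,i}<2z_i\le6$. So (c) holds with $i$ in the role of $j$.

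\medskip\noindent\textit{The contradiction.}
Consider a cup that is still present at the end. By \eqref{drop} and \eqref{M}, its value $v_l^2$ has decreased by at least
\[
\frac{\delta^2M^2}{500}\sum_{n^{1/10}\le N\le n^{1/5}}\frac1N\ \ge\ \frac{\delta^2M^2\log n}{5500}\ \ge\ \frac{\delta^2}{5500c^2}\ >\ 2 .
\]
This is impossible, since it started at $1+o(1)$. So some step fails. Until then, the components in $B$ give the stated bound on $x$.
\end{proof}

\subsection{Complexity of the algorithm}

\begin{theorem}\label{main}
Fix $\rho\in(0,\frac12]$. There are positive constants $c,C,n_0$ such that, for $n\ge n_0$ and $L\ge8$,
\[
\mathcal N(n,r,L)=
\begin{cases}
\Theta\Bigl(\sqrt{\dfrac{nr}{\log(2r)}}\;L\Bigr)&\text{if }1\le r\le c\sqrt{n\log n},\\[3mm]
\Theta(rL)&\text{if }r\ge C\sqrt{n\log n}.
\end{cases}
\]
All constants depend only on $\rho$. The lower bounds already hold for functions $f\in C^\infty(\mathbb R^n)$ with $\|\nabla^2f-I\|\le\frac1{10}$.
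\end{theorem}

\begin{proof}
The upper bounds follow from Lemmas~\ref{small} and~\ref{large}, because $r\le\sqrt n/\gamma_r$ in the first range. For the lower bounds, fix a rule. By Lemma~\ref{real}, it suffices to show that the adversary keeps $\frac12\|x^{(k)}\|^2$ above $\epsilon=n\exp(-L)$ for the stated number of steps, or until the rule fails.

\medskip\noindent\textit{Case 1: $r<r_0$.}
The adversary plays Lemma~\ref{couple} with $G=\{l:x_l\le2\|x\|/\sqrt n\}$. Every feasible step has $\|\Delta x\|\le40\|x\|/(\delta\sqrt n)$. So $\Omega(\sqrt n\,L)$ steps are needed, which is the claim for bounded $r$.

\medskip\noindent\textit{Case 2: $r_0\le r\le c\sqrt{n\log n}$.}
The starting pair is regular at level $1$. The adversary plays Lemma~\ref{couple} as long as Lemma~\ref{dich} returns regular pairs. After a null step, $(x,x)$ is regular with the same $\tau$ and $G$, so the same matrix can be kept. Once a critical pair appears, the adversary plays Lemma~\ref{cups}. Every iterate reached by $k$ feasible steps therefore satisfies
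\[
\tfrac12\|x^{(k)}\|^2\ge\frac n{32}\bigl(1-O(\omega)\bigr)^{2k}.
\]
Since $L\ge8$, reaching the accuracy $\epsilon$ requires $k=\Omega(L/\omega)=\Omega(\sqrt n\,L/\gamma_r)$.

\medskip\noindent\textit{Case 3: $r\ge C\sqrt{n\log n}$.}
Take $f(x)=\frac12\|x\|^2$. Then $x=z$ and $q=0$ throughout, and $x_+=\lambda x\ge(1-1/r)x$ for every $\mu$. So $\Omega(rL)$ steps are needed.
\end{proof}

\begin{theorem}\label{quad}
For every $r\in\mathbb N^*$, there is a rule that reaches $f(x)-f^*\le\epsilon$ from the $\mu^{(0)}$-center of any linear or convex quadratic program in
\[
O\bigl((r^{1/3}\sqrt n+r)L\bigr)
\]
feasible full-Newton steps, where $L\ge8$ and the implied constant is absolute.
\end{theorem}

\begin{proof}
For $r<2^{30}$, use the rule of Lemma~\ref{small} with $\rho=\frac12$. Otherwise use the rule of Lemma~\ref{cube}. At least $(k-T)/2$ of its first $k$ steps have $\eta=\bar\eta$, so Lemma~\ref{inv} gives
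\[
f(x^{(k)})-f^*\le12n\mu^{(0)}(1-\bar\eta)^{k-T}.
\]
The result follows from $1/\bar\eta=\max\{4r,\,256r^{1/3}\sqrt n\}$.
\end{proof}

\section{General conclusion}\label{s5}

We have determined the order of the best iteration bound that a deterministic choice of $\mu$ can give for full Newton steps with $\psi(t)=t^{r/2}$, from a central starting point and for objectives with a stable Hessian. Only the exponents between $c\sqrt{n\log n}$ and $C\sqrt{n\log n}$ are left out. The result supports the preference of \cite{KMB} for small $r$, but the true dependence on $r$ is neither exponential nor monotone. The coefficient of $L$ has order $n^{3/4}/(\log n)^{1/4}$ at the lower end of this window, and order $\sqrt{n\log n}$ at the upper end.

For $r$ of order $\sqrt n$, quadratic objectives need only $O(n^{2/3}L)$ steps, while objectives whose Hessian is within $\frac1{10}$ of the identity can need $\Omega(n^{3/4}L/\sqrt{\log n})$. We have not proved that the exponent $\frac13$ in Theorem~\ref{quad} is optimal, and our lower bound in the first range does not cover randomized rules.

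\end{document}
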